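# A SHORT PROOF OF KAPLAN'S PENALTY THEOREM IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**1.** Let $\Omega\subset R^n$ be a compact convex set with interior points, and let $f:R^n\to R$ be a convex function whose least value $\mu$ on $\Omega$ is sought. Write $\Omega_r=\{x:\operatorname{dist}(x,\Omega)\le r\}$ and fix $\delta>0$. Call a sequence of functions $\Phi_k:R^n\to R$ *admissible* if each $\Phi_k$ is convex on $\Omega_\delta$ and quasi-convex on $R^n$ (its sublevel sets are convex), and

1° $\Phi_k(x)\to0$ for every $x\in\operatorname{int}\Omega$;

2° $\Phi_k(x)\to+\infty$ for every $x\notin\Omega$.

Put $F_k=f+\Phi_k$.

**Theorem 1.** *Let $\{\Phi_k\}$ be admissible and let $\Omega_\delta\subset E\subset R^n$. Suppose that at least one of the following holds:*

*a) $f$ is bounded below on $E$;*

*b) the functions $F_k$ are quasi-convex on $R^n$.*

*Then $F_k$ attains its minimum over $E$ for all large $k$. Any sequence $\{x^k\}$ of such minimum points is bounded, and each of its limit points lies in $\Omega$ and minimizes $f$ on $\Omega$.*

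For $E=R^n$ this is Theorem 1 of Kaplan [1], except that [1] requires neither a) nor b). **The statement printed there is false without some additional condition.** Consider

$$\Phi_k(x)=k\min\{\operatorname{dist}(x,\Omega),\,\delta\}.$$

On $\Omega_\delta$ this is the convex function $k\operatorname{dist}(x,\Omega)$. Its nonempty sublevel sets are sets $\Omega_r$ or the whole space, and 1° and 2° hold. So the sequence is admissible. But $\Phi_k\le k\delta$, so if $f$ is unbounded below, for instance $f(x)=x_1$, then no $F_k$ has a minimum on $R^n$.

Theorem 1 and this example show how much of the printed statement survives.

- For a given $f$, it holds for all admissible sequences if and only if $f$ is bounded below on $R^n$.
- For admissible $\Phi_k$ that are convex on $R^n$, it holds for every convex $f$, by b). The integral penalties used in [1] are convex.
- For bounded $E$, condition a) is automatic. Hence, under the hypotheses of [1] alone, every bounded sequence of absolute minimum points has only solutions as limit points: take for $E$ a ball containing the sequence and $\Omega_\delta$.

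The second theorem of [1], with the same correction, follows from the same argument.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that $\Phi_k\ge\gamma>0$ on $\partial\Omega$ for all $k$. Then $x^k\in\operatorname{int}\Omega$ for all large $k$.*

No proofs are printed in [1]. I have not been able to consult Kaplan's note [2] or the book [3], so I compare with the shortest route I know, which treats convex $\Phi_k$ by epi-convergence. There one first shows that pointwise convergence of convex functions on a dense set implies epi-convergence, when the limit is closed and convex and its domain has interior points ([4, Theorem 7.17]; see also [5]). One then checks that the sublevel sets are eventually bounded, and applies the theorem on convergence in minimization [4, Theorem 7.33]. For finite limit functions, the corresponding route passes through locally uniform convergence ([6, Theorem 10.8]; [7, Lemmas 1 and 2]).

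On both routes the main work is to bound $F_k$ from below at points that move with $k$. The proof given here omits that step. It only asks which of finitely many fixed points belong to a sublevel set.

Its ingredients have precedents. Cubes and finite nets occur in Pollard's proof of uniform convergence [8, Section 6]. Convexity is used to pass from a sphere to its exterior in [7, Lemma 2]. Epi-convergence is described through sublevel sets in [9]. The lemma below is a relative of the fact that convex bodies converging in measure to a convex body also converge in the Hausdorff metric [10]. What I claim is the direct argument that combines these ideas, and none of the cited results is used in it.

**2.** We use three elementary facts: the sets $\Omega_r$ are compact and convex, $\operatorname{int}\Omega$ is dense in $\Omega$, and a finite convex function is continuous on the interior of its domain. For a number $c>\mu$ put

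$$K=\{x\in\Omega: f(x)\le c\},\qquad C_k=\{x\in\Omega_\delta: F_k(x)\le c\}.$$

The set $K$ is compact, and the sets $C_k$ are convex.

**Lemma.** *Let $\{\Phi_k\}$ be admissible, $c>\mu$ and $\varepsilon>0$. For all large $k$, the set $C_k$ meets $\operatorname{int}\Omega$ and each of its points is within distance $\varepsilon$ of $K$.*

*Proof.* Choose a closed cube $Q\subset\operatorname{int}\Omega$ on which $f<c$, and $t\in(0,1)$ with $t\operatorname{diam}\Omega_\delta\le\varepsilon$. Choose a finite set $N$, disjoint from $\partial\Omega$, that meets every translate of $tQ$ contained in $\Omega_\delta$. (The complement of $\partial\Omega$ is dense, so $\Omega_\delta$ is covered by finitely many open balls centred off $\partial\Omega$ with radius half the edge of $tQ$. Their centres will do.)

By 1° and 2°, $\lim F_k<c$ at each vertex of $Q$, and $\lim F_k>c$ at each point of $N\setminus K$. There are finitely many of these points, so for all large $k$

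$$Q\subset C_k,\qquad N\cap C_k\subset K.$$

For such $k$, let $x\in C_k$. By convexity $C_k$ contains the small cube $(1-t)x+tQ$, and this cube contains a point $y=(1-t)x+tq$ of $N$, with $q\in Q$. Hence $y\in K$ and $\|x-y\|=t\|x-q\|\le\varepsilon$. ∎

*Proof of Theorem 1.* Fix $c>\mu$. We first show that for all large $k$

$$\{x\in E: F_k(x)\le c\}\subset\Omega_{\delta/2}.\tag{$*$}$$

By the lemma, the set $\{x\in R^n:F_k(x)\le c\}$ meets $\Omega$ and misses the shell $\Omega_\delta\setminus\Omega_{\delta/2}$. In case b) this set is convex, so it cannot cross the shell and lies in $\Omega_{\delta/2}$. In case a) put $\beta=\inf_E f\le\mu$. The constant objective $\beta$ falls under case b), so $\{x:\beta+\Phi_k(x)\le c\}\subset\Omega_{\delta/2}$ for large $k$. This set contains the left side of $(*)$.

Thus, for large $k$, the left side of $(*)$ equals $C_k$. It is nonempty, and it is compact because $F_k$ is continuous on $\Omega_{\delta/2}$. So $F_k$ attains its minimum over $E$, and all its minimum points lie in $C_k$. Consequently $\{x^k\}$ is bounded, and the lemma gives $\operatorname{dist}(x^k,K)\to0$. Every limit point $x$ therefore satisfies $x\in\Omega$ and $f(x)\le c$. Since $c>\mu$ was arbitrary, $f(x)=\mu$. ∎

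*Proof of Theorem 2.* Take $c=\mu+\gamma/2$. For large $k$ the convex set $C_k$ contains $x^k$ and meets $\operatorname{int}\Omega$. It misses $\partial\Omega$, where $F_k\ge\mu+\gamma$. Hence $C_k\subset\operatorname{int}\Omega$. ∎

In case b), convexity of $\Phi_k$ on $\Omega_\delta$ is needed only for the continuity of $F_k$. The same proof therefore gives the conclusion of Theorem 1 whenever 1° and 2° hold and the $F_k$ are continuous and quasi-convex on $R^n$. In that generality the lower bound on which the usual routes depend can fail. For example, take $\Omega=[-1,1]$, $f=0$ and

$$\Phi_k(x)=k\,(|x|-1)_+-(1-|kx-2|)_+,\qquad k\ge3,$$

where $s_+=\max\{s,0\}$. These functions are continuous and quasi-convex and satisfy 1° and 2°, yet $F_k(2/k)=-1$. So near the origin $F_k$ neither epi-converges nor converges uniformly to $f$.

**References.**

1. Kaplan A.A. Penalty methods and some applications of mathematical programming. Institute of Mathematics, Siberian Branch, U.S.S.R. Academy of Sciences, Novosibirsk.
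2. Kaplan A.A. Characteristic properties of penalty functions. *Dokl. Akad. Nauk SSSR*, 210, N 5, 1973, 1018–1021.
3. Grossmann C., Kaplan A.A. *Strafmethoden und modifizierte Lagrangefunktionen in der nichtlinearen Optimierung*. Teubner, 1979.
4. Rockafellar R.T., Wets R.J.-B. *Variational analysis*. Springer, 1998.
5. Salinetti G., Wets R.J.-B. On the relations between two types of convergence for convex functions. *J. Math. Anal. Appl.*, 60, 1977, 211–226.
6. Rockafellar R.T. *Convex analysis*. Princeton University Press, 1970.
7. Hjort N.L., Pollard D. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.
8. Pollard D. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 1991, 186–199.
9. Beer G., Rockafellar R.T., Wets R.J.-B. A characterization of epi-convergence in terms of convergence of level sets. *Proc. Amer. Math. Soc.*, 116, N 3, 1992, 753–761.
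10. Shephard G.C., Webster R.J. Metrics for sets of convex bodies. *Mathematika*, 12, 1965, 73–88.
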